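\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\EC}{\mathcal E}
\newcommand{\RC}{\mathcal R}
\newcommand{\Asf}{\mathsf A}
\newcommand{\eps}{\varepsilon}
\newcommand{\phipi}{\phi'_\infty}
\newcommand{\phipz}{\phi'_0}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{argmin}

\title{See Less, Lose Little: The price of locality\\ in Unbalanced Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how far one has to look in order to solve an Unbalanced Optimal Transport (UOT) problem in $\R^d$.
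For many penalties, optimal plans move mass only over a bounded distance, yet they depend on data arbitrarily far away.
We determine the smallest worst-case error per unit mass of a rule that chooses each row and column of the plan from the data in a surrounding cube of radius $L$.
For every nondegenerate Csisz\'ar penalty and every convex doubling cost, this error is comparable to an explicit modulus of the problem between two unit Dirac masses.
The constants do not depend on the penalty, the radius, the dimension, or the number of points, and the same rule is optimal in all cases.
The error has order $L^{-1}$ for the Total Variation and $L^{-2}$ for all powerlike entropies. Every intermediate exponent occurs, and no penalty does better than $L^{-2}$.
We then prove a dichotomy for relative errors, with an explicit criterion: either the best approximation ratio tends to one as $L$ grows, or it is infinite for every $L$.
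For powerlike entropies and the cost $|x-y|^\kappa$, the ratio is $1+\Theta(L^{-2})$ if $1\le\kappa\le2$ and infinite if $\kappa>2$.
Lastly, we obtain a localization inequality for the Hellinger--Kantorovich distance with the sharp constant $1+\pi^2/L^2$.
\end{abstract}

\section{Introduction}

Unbalanced Optimal Transport (UOT) compares two positive measures $\mu$ and $\nu$ by charging for the displacement of mass as well as for its creation and destruction.
In the formulation of Liero, Mielke and Savar\'e \cite{LMS}, one solves
\begin{equation}\label{eq:uot}
 v(\mu,\nu):=\min_{\gamma\ge0}F(\gamma\,|\,\mu,\nu),\qquad
 F(\gamma\,|\,\mu,\nu):=\int c\,d\gamma+\mathrm D_\phi(\gamma^{(1)}|\mu)+\mathrm D_\phi(\gamma^{(2)}|\nu),
\end{equation}
where $\gamma^{(1)},\gamma^{(2)}$ are the marginals of $\gamma$ and $\mathrm D_\phi$ is a Csisz\'ar divergence.

Auricchio, Rinaldi, Salzo and Spisso \cite{ARSS} recently proved two a priori bounds for discrete measures.
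First, if $c$ vanishes on the diagonal, optimal plans avoid all pairs whose cost exceeds a cutoff that depends only on $\phi$.
Second, the entry $\gamma_{xy}$ is bounded by the solution of a scalar problem that involves only $c(x,y)$ and the masses at $x$ and $y$.
Both bounds are local, so it is natural to wonder whether the plan itself can be found from local data.

The cutoff does not settle the matter.
Place unit sources and unit targets alternately along a line.
A source in the middle should ship to its left neighbor or to its right neighbor according to how the line ends, however far away the ends are.
Some loss is therefore unavoidable, and we study the following question.
\begin{quote}
\emph{If every point decides what to send and receive from the data within distance $L$, what is the smallest error that can be guaranteed, and how does it depend on $\phi$ and $c$?}
\end{quote}
The answer gives the size of the subdomains needed to split a large problem into independent pieces.
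It also gives the size of the region in which such a plan must be recomputed after a local change of the data.

\subsection{Related Works}

Domain decomposition was analyzed for entropic transport in \cite{BS} and for entropic UOT in \cite{MNS}.
These methods iterate over the subdomains until convergence, so information eventually crosses the whole domain.
Tolsa \cite{Tolsa} and Peyre \cite{Peyre} bounded the distance $W_2$ between two measures multiplied by a bump function, and renormalized, by a constant times the original distance.
In their estimates one measure has a density bounded above and below, and the constant depends on these bounds and on the dimension.

The question of what can be optimized from local information is classical for linear programs \cite{PY}.
The closest results are those of Kuhn, Moscibroda and Wattenhofer \cite{KMW}, who approximate packing and covering programs on $n$ nodes within $1+\eps$ from radius $O(\eps^{-1}\log n)$, and of Flor\'een, Kaski, Musto and Suomela \cite{FKMS}, who obtain the ratio $1+O(1/L)$ for max-min programs on grids of fixed dimension.
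Rebeschini and Tatikonda \cite{RT} study the decay of sensitivity in network flows with strongly convex arc costs, a property that \eqref{eq:uot} lacks.
We are not aware of earlier upper or lower bounds for UOT in terms of the radius of information.

Several of our tools are borrowed.
Combining the solutions of overlapping subproblems is the method of \cite{KMW,FKMS}, and lower bounds from locally indistinguishable paths are standard since \cite{Linial}.
The reduction to pairs of Dirac masses underlies the homogeneous formulation of \cite{LMS} and the semi-couplings of \cite{CPSV}.
Partitions of unity with Lipschitz square roots come from the IMS formula for Schr\"odinger operators \cite{CFKS}, and products of squared sines were used for dimension-free rounding in \cite{KORW}.
The representation of divergences as mixtures of hinge functions can be found in \cite{LV}.

\subsection{Our Contribution}

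Let $c(x,y)=h(|x-y|)$, and let $T(q)$ be the entry bound of \cite{ARSS} for two unit masses at cost $q$, set to zero beyond the cutoff.
Our main result, Theorem~\ref{thm:main}, states that the optimal error per unit mass at radius $L$ is comparable to
\begin{equation}\label{eq:omega}
 \omega(L):=\sup_{0<\ell\le L}\ \int_{h(\ell)}^{\infty}\Big(T(u)-\big(1-\tfrac{\ell}{L}\big)T(h(\ell))\Big)_+\,du .
\end{equation}
The integral measures the loss from shipping a fraction $\ell/L$ too little along a single arc of length $\ell$.
The constants depend only on the doubling constant of $h$, and the lower bound holds even if one only wants to estimate the optimal value.

The paper proceeds as follows.
In Section~\ref{sec:dirac}, we express the problem between two Dirac masses through $T$ and study $\omega$.
In Section~\ref{sec:price}, we prove the main result.
In Section~\ref{sec:relative}, we characterize the pairs $(\phi,h)$ for which a local rule has a finite approximation ratio.
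In Section~\ref{sec:power}, we compute the rates for power-type penalties and prove the sharp localization inequality.

\section{Notation and problem formulation}

\subsection{Basic notation}

We write $|x|$ for the Euclidean norm, $Q(x,L)=x+[-L,L]^d$, and $t_+=\max\{t,0\}$.
All measures and plans are nonnegative and finitely supported, on $\R^d$ and $\R^d\times\R^d$ respectively.
We set $\mu_x=\mu(\{x\})$ and denote the total mass by $\|\mu\|$.
The relation $f\asymp g$ means that $f/g$ lies between two positive constants.

\subsection{Standing assumptions and duality}

The cost is $c(x,y)=h(|x-y|)$, where $h:\R_+\to\R_+$ is convex, vanishes exactly at $0$, and satisfies
\[
 h(2\ell)\le K\,h(\ell)\qquad(\ell\ge0)
\]
for some $K\ge2$. In particular, $h$ is an increasing bijection of $\R_+$.
The entropy $\phi:\R_+\to[0,+\infty]$ is convex, lower semicontinuous, finite on $]0,+\infty[$, and $\phi(1)=0$.
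We set $\phipi=\lim_{t\to\infty}\phi(t)/t$ and $\phipz=\lim_{t\downarrow0}\phi'_+(t)$, and we assume the nondegeneracy condition
\[
 0<\min\{\phi(0),\phipi\}<+\infty .
\]
It says that an isolated atom has a positive and finite cost.
The divergence is $\mathrm D_\phi(\alpha|\mu)=\sum_x\varphi_{\mu_x}(\alpha_x)$, where $\varphi_m(t)=m\phi(t/m)$ for $m>0$ and $\varphi_0(t)=\phipi t$, with $+\infty\cdot0=0$.
Since $(m,t)\mapsto\varphi_m(t)$ is positively homogeneous and subadditive, so are $F$, jointly in $(\gamma,\mu,\nu)$, and $v$.

Let $\Lambda:=\min\{-\phipz,\phipi\}\in\left]0,+\infty\right]$, so that $2\Lambda$ is the cutoff of \cite[Corollary~1]{ARSS}, and define
\[
 T(q):=\begin{cases}\max\argmin_{t\ge0}\{qt+2\phi(t)\},&0<q<2\Lambda,\\ 0,&q\ge2\Lambda,\end{cases}
 \qquad \Gamma(q):=\int_q^\infty T(u)\,du .
\]
We also use $U(f):=\inf_{t\ge0}\{\phi(t)+ft\}$.
This function is concave, nondecreasing, finite for $f>-\phipi$, and constant for $f\ge-\phipz$.
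It satisfies $U(0)=0$, $U(f)\le f$, and $\sup U=\phi(0)$.
For $0<q<2\Lambda$ we have $T(q)=U'_-(q/2)$.
Hence $T$ is nonincreasing, $0<T\le1$ on $]0,2\Lambda[$, and $0<\Gamma(0)<+\infty$.
We need the usual duality \cite{LMS} in the following form.

\begin{proposition}\label{prop:dual}
Let $S=\supp(\mu+\nu)$. Problem \eqref{eq:uot} has a solution supported on $S\times S$, and
\begin{equation}\label{eq:dual}
 v(\mu,\nu)=\sup\Big\{\sum_{x}\mu_xU(f_x)+\sum_{y}\nu_yU(g_y)\ :\ f_x,g_y\le\Lambda,\ \ f_x+g_y\le c(x,y)\Big\},
\end{equation}
where $x$ ranges over $\supp(\mu)$ and $y$ over $\supp(\nu)$.
\end{proposition}

\begin{proof}
Let $(f,g)$ be feasible.
If $\phipi<+\infty$, extend $f$ and $g$ by $-\phipi$, so that $f_x+g_y\le c(x,y)$ everywhere.
If $\phipi=+\infty$, plans of finite value are carried by $\supp(\mu)\times\supp(\nu)$.
In both cases, the inequality $\varphi_m(t)+ft\ge mU(f)$ for $m>0$ shows that the value of every plan is at least the objective in \eqref{eq:dual}.

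Conversely, if $\phipi=+\infty$ and one measure is null, both sides equal $\phi(0)(\|\mu\|+\|\nu\|)$.
Otherwise, let $\gamma$ minimize $F$ among the plans on $S\times S$, or on $\supp(\mu)\times\supp(\nu)$ if $\phipi=+\infty$.
The optimality conditions \cite[Theorem~2]{ARSS} give $-f_x\in\partial\varphi_{\mu_x}(\gamma^{(1)}_x)$ and $-g_y\in\partial\varphi_{\nu_y}(\gamma^{(2)}_y)$ such that $f_x+g_y\le c(x,y)$ on this grid, with equality if $\gamma_{xy}>0$.
Thus $F(\gamma\,|\,\mu,\nu)$ equals the dual objective at $(f,g)$.
If $\phipi<+\infty$, then $f_x\le-g_x\le\phipi$, and likewise $g_y\le\phipi$.
Therefore truncating $f$ and $g$ at $\Lambda$ does not change the objective.
\end{proof}

\subsection{Local rules}

An \emph{$L$-local rule} is a map $(\mu,\nu)\mapsto\gamma=\Asf(\mu,\nu)$ such that, for every $x\in\R^d$, the row $(\gamma_{xy})_y$ and the column $(\gamma_{yx})_y$ depend only on the restrictions of $\mu$ and $\nu$ to $Q(x,L)$.
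We require neither efficiency nor translation invariance.
The \emph{price of locality} $\EC(L)$ and its relative version $\RC(L)$ are the infima of the numbers $\eps$ and $\delta$ for which some $L$-local rule satisfies, respectively,
\[
 F(\Asf(\mu,\nu)\,|\,\mu,\nu)\le v(\mu,\nu)+\eps(\|\mu\|+\|\nu\|)
 \qquad\text{or}\qquad
 F(\Asf(\mu,\nu)\,|\,\mu,\nu)\le(1+\delta)\,v(\mu,\nu)
\]
for all $\mu,\nu$. As usual, $\inf\varnothing=+\infty$.

An \emph{$L$-local estimator} is a real functional $\Phi(\mu,\nu)=\sum_{x\in\R^d}\Phi_x(\mu,\nu)$, with finitely many nonzero terms for each input, in which $\Phi_x$ depends only on the restrictions to $Q(x,L)$.
We denote by $\EC_0(L)$ the infimum of the $\eps$ for which some such $\Phi$ satisfies $|\Phi-v|\le\eps(\|\mu\|+\|\nu\|)$ for all $\mu,\nu$.
The value of an $L$-local rule, if always finite, is an $L$-local estimator with
$\Phi_x=\sum_yc(x,y)\gamma_{xy}+\varphi_{\mu_x}(\gamma^{(1)}_x)+\varphi_{\nu_x}(\gamma^{(2)}_x)$.
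Hence $\EC_0(L)\le\EC(L)$.

\section{The UOT Problem between Two Dirac Masses}\label{sec:dirac}

\subsection{An Integral Formula for the Optimal Value}

By Proposition~\ref{prop:dual}, if $q=c(x,y)$, then
\begin{equation}\label{eq:W}
 v(a\delta_x,b\delta_y)=W_q(a,b):=\sup\{aU(f)+bU(g):\ f,g\le\Lambda,\ f+g\le q\}.
\end{equation}
For $0<q<u<2\Lambda$, set $\rho_q(u):=U'_-(q-u/2)/T(u)$. The concavity of $U$ gives
\begin{equation}\label{eq:rho}
 \rho_q\ge1,\qquad T\rho_q\ \text{is nondecreasing},\qquad T(u)\rho_q(u)=T(2q-u)\ \text{ if }u<2q .
\end{equation}
Integrands that contain the factor $T(u)$ are understood to vanish for $u\ge2\Lambda$.

\begin{lemma}\label{lem:formula}
For $q>0$ and $a,b\ge0$, it holds
\begin{equation}\label{eq:formula}
 W_q(a,b)=\frac{a+b}{2}\int_0^qT(u)\,du+\frac12\int_q^\infty T(u)\Big[\big(a-\rho_q(u)b\big)_++\big(b-\rho_q(u)a\big)_+\Big]du .
\end{equation}
\end{lemma}

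\begin{proof}
If $q\ge2\Lambda$, both sides equal $(a+b)U(\Lambda)$.
Let $q<2\Lambda$ and, by symmetry, $a\ge b$, so that $(b-\rho_qa)_+=0$.
Since $U$ is nondecreasing, we may restrict \eqref{eq:W} to $f+g=q$ and $f\ge g$.
Thus $W_q(a,b)$ is the supremum of the concave function $u\mapsto aU(u/2)+bU(q-u/2)$ over $q\le u<2\Lambda$.
Its value at $q$ is the first term of \eqref{eq:formula}, and its derivative is $\frac12T(u)(a-\rho_q(u)b)$ almost everywhere.
By concavity, the supremum is the initial value plus the integral of the positive part of the derivative.
\end{proof}

\subsection{The Modulus and Its Properties}

If $\phipi=+\infty$, then $T$ is a generalized inverse of $-2\phi'$. By Fubini's theorem, the integral in \eqref{eq:omega} then equals
\begin{equation}\label{eq:undership}
 G_q\big((1-\ell/L)T(q)\big)-G_q\big(T(q)\big),\qquad G_q(t)=qt+2\phi(t),\quad q=h(\ell).
\end{equation}
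In general, $\omega$ controls the tail of $T$ and the length of the intervals on which $T$ is almost constant.
We say that $\eps\ge0$ is \emph{admissible at scale $L$} if
\begin{enumerate}[label=(A\arabic*)]
 \item\label{A1} $\Gamma(h(L))\le\eps$; and
 \item\label{A2} whenever $0<\ell\le L$, $s=\ell/L$, and $h(\ell)\le u<u'$, we have
 \[ T(u')\ge(1-s/2)\,T(u)\quad\Longrightarrow\quad s\,T(u)(u'-u)\le2\eps. \]
\end{enumerate}

\begin{lemma}\label{lem:modulus}
The number $\omega(L)$ is admissible at scale $L$.
Conversely, if $\eps$ is admissible at scale $L$, then
\begin{enumerate}[label=(\roman*)]
 \item\label{it:tail} $(\ell/L)^2\,\Gamma(h(\ell))\le43K\eps$ for $0<\ell\le L$; and
 \item\label{it:doubling} $\omega(L')\le172K(L/L')^2\eps$ for $0<L'\le L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Taking $\ell=L$ in \eqref{eq:omega} gives \ref{A1}.
For \ref{A2}, let $r=h^{-1}(u)\ge\ell$.
If $r\le L$, the integrand in \eqref{eq:omega} associated with $r$ is at least $\frac s2T(u)$ on $[u,u']$.
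If $r>L$, then $\frac12T(u)(u'-u)\le\Gamma(h(L))\le\omega(L)$.
In both cases $sT(u)(u'-u)\le2\omega(L)$.

We now prove \ref{it:tail}.
Fix $0<r\le L$ with $T_0:=T(h(r))>0$, and set $\sigma=r/(2L)$ and $\theta=1-\sigma/2$.
Split $[h(r/2),h(r)]$ into the intervals $I_j$, $j\ge0$, on which $\theta^{-j}T_0\le T<\theta^{-j-1}T_0$.
Condition \ref{A2}, applied with the length $r/2$, gives $\sigma T_0|I_j|\le2\eps\theta^j$.
Since $h(r/2)\le h(r)/2$, summing over $j$ yields $T_0h(r)/2\le4\eps/\sigma^2$. Therefore
\[
 \int_{h(r)}^{h(2r)}T(u)\,du\le(K-1)h(r)T_0\le32(K-1)\eps L^2/r^2,
\]
and this bound is trivial if $T_0=0$.
We sum it over all $r=2^j\ell\le L$ with $j\ge0$, and add \ref{A1}, to obtain
$\Gamma(h(\ell))\le\frac{128}{3}(K-1)\eps L^2/\ell^2+\eps$.

For \ref{it:doubling}, let $\ell\le L'$, $s=\ell/L$, $s'=\ell/L'$, and $T_0=T(h(\ell))$, which we may assume positive.
If $s'\ge1/2$, the integral defining $\omega(L')$ is at most $\Gamma(h(\ell))\le172K\eps(s'/s)^2$ by \ref{it:tail}.
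If $s'<1/2$, the integrand is at most $s'T_0$, and it vanishes unless $T(u)\in\left](1-s')T_0,T_0\right]$.
Cut this range into at most $5s'/s$ intervals of length at most $sT_0/4$.
On the preimage of each of them in $[h(\ell),+\infty[$ we have $T\ge T_0/2$, so \ref{A2} applies and bounds the length of the preimage by $4\eps/(sT_0)$.
The integral is thus at most $20(s'/s)^2\eps$. We conclude since $s'/s=L/L'$.
\end{proof}

\section{The Price of Locality}\label{sec:price}

We first bound the error of every local estimator from below, and then construct a rule that attains the bound.

\subsection{Alternating Chains and the Lower Bound}

Given $a,b,\ell>0$ and an integer $N\ge0$, let $x_n=n\ell e_1$. For $i,j\in\{0,1\}$, set
\[
 \mu^i=a\Big(i\,\delta_{x_{2N+1}}+\sum_{n=1}^N\delta_{x_{2n-1}}\Big),\qquad
 \nu^j=b\Big(j\,\delta_{x_0}+\sum_{n=1}^N\delta_{x_{2n}}\Big).
\]
We write $v^{ij}$ and $\Phi^{ij}$ for the values of $v$ and $\Phi$ at $(\mu^i,\nu^j)$.

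\begin{lemma}\label{lem:chain}
Let $q=h(\ell)$. Then
\[
 v^{00}+v^{11}\le(2N+1)W_q(a,b),\qquad v^{10}\ge W_q((N+1)a,Nb),\qquad v^{01}\ge W_q(Na,(N+1)b).
\]
Moreover, if $(2N+1)\ell>2L$, every $L$-local estimator satisfies $\Phi^{00}+\Phi^{11}=\Phi^{10}+\Phi^{01}$.
\end{lemma}

\begin{proof}
The instances $(\mu^0,\nu^0)$ and $(\mu^1,\nu^1)$ are sums of $N$ and $N+1$ pairs of neighboring atoms, so the first bound follows by subadditivity.
The other two follow by taking constant potentials in \eqref{eq:dual}.
Lastly, no cube $Q(x,L)$ contains both $x_0$ and $x_{2N+1}$.
Hence each $\Phi_x(\mu^i,\nu^j)$ is independent of $i$ or of $j$, and the identity holds term by term.
\end{proof}

\begin{proposition}\label{prop:lower}
For every $L>0$, we have $\omega(L)\le10^5K\,\EC_0(L)$.
\end{proposition}

\begin{proof}
Let $\Phi$ be an $L$-local estimator with error $\eps$ per unit mass.
For $a=b=1$, the four instances have total mass $8N+4$.
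If $(2N+1)h^{-1}(q)>2L$, Lemmas~\ref{lem:chain} and~\ref{lem:formula} give
\begin{equation}\label{eq:fourpoint}
 (8N+4)\eps\ge2W_q(N+1,N)-(2N+1)W_q(1,1)=\int_q^\infty T(\xi)\big(N+1-N\rho_q(\xi)\big)_+d\xi .
\end{equation}
We claim that $32\eps$ is admissible at scale $4L$.
The choice $N=0$, $q=h(4L)$ gives $\Gamma(h(4L))\le4\eps$, hence \ref{A1}.

For \ref{A2}, let $s=\ell/(4L)\le1$, $h(\ell)\le u<u'$, and $T(u')\ge(1-s/2)T(u)>0$.
Choose $q=(u+u')/2$ and $N=\lfloor1/(2s)\rfloor$.
Then $(2N+1)h^{-1}(q)>\ell/(2s)=2L$, so \eqref{eq:fourpoint} applies.
For $q<\xi<u'$ we have $2q-\xi>u$, and \eqref{eq:rho} yields
\[
 T(\xi)\big(N+1-N\rho_q(\xi)\big)=(N+1)T(\xi)-NT(2q-\xi)\ge\Big(1-\frac{(N+1)s}{2}\Big)T(u)\ge\frac{T(u)}4 .
\]
Since $8N+4\le8/s$, we infer $sT(u)(u'-u)\le64\eps$, which proves the claim.
By Lemma~\ref{lem:modulus}\ref{it:doubling}, $\omega(L)\le172K\cdot16\cdot32\eps\le10^5K\eps$.
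\end{proof}

\subsection{Partitions of Unity and the Upper Bound}

An \emph{$L$-partition} is a locally finite family of functions $\chi_k\ge0$ with $\sum_k\chi_k=1$, each supported in an axis-parallel cube of side $L$.
For every pair $(\mu,\nu)$, fix a solution $\gamma^\star(\mu,\nu)$ as in Proposition~\ref{prop:dual}, and define
\begin{equation}\label{eq:rule}
 \Asf(\mu,\nu):=\sum_k\gamma^\star(\chi_k\mu,\chi_k\nu).
\end{equation}
The $k$-th term contributes to the row or column of $x$ only if $\chi_k(x)>0$, and then $\supp(\chi_k)\subseteq Q(x,L)$.
Thus $\Asf$ is $L$-local.
The next lemma reduces its analysis to a single arc.

\begin{lemma}\label{lem:arcs}
Let $\delta,\eps\ge0$. Suppose that for all $x\ne y$ and $a,b>0$, with $q=c(x,y)$,
\begin{equation}\label{eq:arc}
 \sum_kW_q\big(a\chi_k(x),b\chi_k(y)\big)\le(1+\delta)W_q(a,b)+\eps(a+b).
\end{equation}
Then, for all $\mu$ and $\nu$,
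\[
 F(\Asf(\mu,\nu)\,|\,\mu,\nu)\le\sum_kv(\chi_k\mu,\chi_k\nu)\le(1+\delta)v(\mu,\nu)+\eps(\|\mu\|+\|\nu\|).
\]
\end{lemma}

\begin{proof}
The first inequality is the subadditivity of $F$.
By homogeneity, \eqref{eq:arc} also holds if $x=y$ or $ab=0$.
Let $\gamma$ be optimal for $(\mu,\nu)$.
To each entry $\gamma_{xy}>0$ we assign the pair $(a\delta_x,b\delta_y)$, with $a=\mu_x\gamma_{xy}/\gamma^{(1)}_x$ and $b=\nu_y\gamma_{xy}/\gamma^{(2)}_y$, and the plan $\gamma_{xy}\delta_{(x,y)}$.
To each atom of $\mu$ or $\nu$ at which the corresponding marginal vanishes we assign the pair $(\mu_x\delta_x,0)$ or $(0,\nu_y\delta_y)$ and the null plan.
The resulting pairs $(\mu_e,\nu_e)$ sum to $(\mu,\nu)$.
By homogeneity, the values of their plans sum to $v(\mu,\nu)$, so $\sum_ev(\mu_e,\nu_e)\le v(\mu,\nu)$.
It remains to apply \eqref{eq:arc} to each inner sum in
$\sum_kv(\chi_k\mu,\chi_k\nu)\le\sum_e\sum_kv(\chi_k\mu_e,\chi_k\nu_e)$.
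\end{proof}

The weights in \eqref{eq:arc} form two probability vectors. We bound the loss through their Hellinger distance.

\begin{lemma}\label{lem:gap}
Let $P,P'$ be finitely supported probability vectors, let $H^2=\sum_k(\sqrt{P_k}-\sqrt{P'_k})^2$, and let $a,b,q>0$.
Set $\Delta:=\sum_kW_q(aP_k,bP'_k)-W_q(a,b)$. Then $\Delta\le\frac{a+b}2\Gamma(q)$.
Moreover, if $m_0,m_1\ge0$ satisfy
\begin{equation}\label{eq:flat}
 \int_u^{u'}T(\xi)\,d\xi\le m_0+m_1\log\frac{T(u)}{T(u')}\qquad(q<u<u'<2\Lambda),
\end{equation}
then $\Delta\le\frac{a+b}{2}\big(m_0H+4m_1H^2+4\Gamma(q)H^2\big)$.
\end{lemma}

\begin{proof}
For $z\in\R$, define
\[
 \beta(z):=\sum_k(P_k-e^zP'_k)_+-(1-e^z)_+=\min\{1,e^z\}-\sum_k\min\{P_k,e^zP'_k\}.
\]
For $z\ge0$ it equals $\sum_k(P_k-e^zP'_k)_+$ and is nonincreasing.
For $z\le0$ it equals $\sum_k(e^zP'_k-P_k)_+$ and is nondecreasing.
By the Cauchy--Schwarz inequality, $0\le\beta\le\beta(0)=\frac12\|P-P'\|_1\le\min\{1,H\}$.
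Since $\int_\R\min\{A,e^zB\}e^{-z/2}dz=4\sqrt{AB}$, we have $\int_\R\beta(z)e^{-z/2}dz=2H^2$.
Together with the monotonicity of $\beta$ on each half-line, this gives
\begin{equation}\label{eq:beta}
 \int_{-1}^1\beta(z)\,dz\le4H^2\qquad\text{and}\qquad\beta(z)\le4H^2\ \text{ for }|z|\ge1 .
\end{equation}

The linear term of \eqref{eq:formula} cancels in $\Delta$.
The first positive part contributes $\frac a2J$, where
\[
 J=\int_q^\infty T(u)\beta(z(u))\,du,\qquad z(u)=\log\big(\rho_q(u)b/a\big).
\]
The second contributes the same expression with $(a,P)$ and $(b,P')$ exchanged, so it suffices to bound $J$.
Clearly $J\le\Gamma(q)$.

By \eqref{eq:rho}, $z(u')-z(u)\ge\log(T(u)/T(u'))\ge0$ for $u<u'$.
Thus \eqref{eq:flat} gives $\int_{z^{-1}(I)}T\le m_0+m_1|I|$ for every interval $I$.
The sets $I_\lambda=\{\beta>\lambda\}\cap[-1,1]$ are intervals, hence
\[
 \int_{\{|z(u)|\le1\}}T(u)\beta(z(u))\,du\le\int_0^{\beta(0)}\big(m_0+m_1|I_\lambda|\big)d\lambda\le m_0H+4m_1H^2 .
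\]
By \eqref{eq:beta}, the rest of $J$ is at most $4H^2\Gamma(q)$.
\end{proof}

Let $\chi(t)=\cos^2(\pi t/2)$ for $|t|\le1$ and $\chi(t)=0$ otherwise. The \emph{cosine partition} is the $L$-partition
\begin{equation}\label{eq:cos}
 \chi_k(x)=\prod_{i=1}^d\chi(2x_i/L-k_i)\qquad(k\in\mathbb Z^d).
\end{equation}
The map $\Psi(x)=(\sqrt{\chi_k(x)})_k$ is a tensor product of $d$ piecewise smooth curves of speed $\pi/L$ on the unit sphere of $\ell_2(\mathbb Z)$.
Each curve is orthogonal to its velocity, so the partial derivatives of $\Psi$ are orthogonal and have norm $\pi/L$.
Consequently, in every dimension,
\begin{equation}\label{eq:lip}
 \|\Psi(x)-\Psi(y)\|_2\le\pi|x-y|/L .
\end{equation}

\begin{theorem}[Price of locality]\label{thm:main}
For every $d\ge1$ and every $L>0$, it holds
\[
 \frac{\omega(L)}{10^5K}\le\EC_0(L)\le\EC(L)\le900K\,\omega(L).
\]
The upper bound is achieved by the rule \eqref{eq:rule} with the cosine partition.
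\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prop:lower}.
By Lemma~\ref{lem:arcs} and \eqref{eq:lip}, it remains to show that, in the notation of Lemma~\ref{lem:gap},
\begin{equation}\label{eq:arcbound}
 q=h(\ell),\quad H\le\pi\ell/L\qquad\Longrightarrow\qquad\Delta\le900K\,\omega(L)(a+b).
\end{equation}
If $\ell>L$, this follows from $\Gamma(q)\le\Gamma(h(L))\le\omega(L)$.
Let then $s=\ell/L\le1$ and $q<u<u'<2\Lambda$.
Split $[u,u']$ according to the integer part of $\frac2s\log(T(u)/T(\xi))$.
This produces at most $1+\frac2s\log(T(u)/T(u'))$ intervals.
On each of them, the ratio of any two values of $T$ is at least $e^{-s/2}\ge1-s/2$, so \ref{A2} bounds the integral of $T$ by $2\omega(L)/s$.
Hence \eqref{eq:flat} holds with $m_0=2\omega(L)/s$ and $m_1=4\omega(L)/s^2$.
Lemmas~\ref{lem:gap} and~\ref{lem:modulus}\ref{it:tail} give
\[
 \Delta\le\frac{a+b}2\big(2\pi+16\pi^2+172\pi^2K\big)\omega(L),
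\]
which implies \eqref{eq:arcbound} since $K\ge2$.
\end{proof}

\begin{corollary}[Range of the possible rates]\label{cor:range}
We have $\EC(L)\to0$ as $L\to\infty$, and $\EC(L)=O(1/L)$ if $\Lambda<+\infty$.
On the other hand, there is $c_0>0$, depending only on $\phi$ and $h$, such that $\EC(L)\ge c_0L^{-2}$ for $L\ge1$.
\end{corollary}

\begin{proof}
The integrand in \eqref{eq:omega} is at most $\min\{T(u),\ell/L\}$.
Distinguishing $\ell\ge\sqrt L$ from $\ell<\sqrt L$, we get $\omega(L)\le\Gamma(h(\sqrt L))+\int_0^\infty\min\{T,L^{-1/2}\}\to0$.
If $\Lambda<+\infty$, only $\ell<h^{-1}(2\Lambda)$ and $u<2\Lambda$ contribute, so $\omega(L)\le2\Lambda h^{-1}(2\Lambda)/L$.
Lastly, Lemma~\ref{lem:modulus} gives $\omega(1)\le172KL^2\omega(L)$.
To see that $\omega(1)>0$, choose $\ell\le1$ such that $T$ is positive and continuous at $h(\ell)$.
\end{proof}

\begin{remark}[Role of the dimension]
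The error in Theorem~\ref{thm:main} does not depend on $d$, but the work does, since an atom enters up to $2^d$ subproblems.
If the rule sees a Euclidean ball of radius $L$ instead of a cube, the lower bound is unchanged and, by Lemma~\ref{lem:modulus}, the upper bound grows by a factor $O(Kd)$.
We do not know the optimal dependence on $d$ for balls.
\end{remark}

\section{Relative Errors}\label{sec:relative}

When $\mu$ and $\nu$ are close, an error proportional to the mass can be much larger than $v(\mu,\nu)$.
Whether this can be avoided depends on how the cost of changing a mass compares with the cost of moving it.
Set $w_q(t):=W_q(t,1-t)$ for $t\in[0,1]$.
This function is convex, lower semicontinuous, symmetric about $1/2$, and at most $w_q(0)=\Gamma(0)/2$. Moreover,
\begin{equation}\label{eq:compare}
 w_0\le w_q\le w_0+q,\qquad w_q\ge\frac12\int_0^qT(u)\,du\ge c_1\min\{q,1\},
\end{equation}
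with $c_1=\frac12\int_0^1T>0$.
Indeed, if $0<f+g\le q$ in \eqref{eq:W}, we can lower the positive ones among $f,g$ by a total of $f+g$ while keeping them nonnegative, and $U$ is $1$-Lipschitz on $\R_+$.
This proves $w_q\le w_0+q$. The other bounds follow from \eqref{eq:W}, \eqref{eq:formula}, and the monotonicity of $T$.

\begin{theorem}[Dichotomy]\label{thm:relative}
Consider the following condition: there exists $A<+\infty$ such that
\begin{equation}\label{eq:growth}
 w_0(t')\le A\big(w_0(t)+h(|t-t'|)\big)\qquad(t,t'\in[0,1]).
\end{equation}
\begin{enumerate}[label=(\roman*)]
 \item If \eqref{eq:growth} fails, then $\RC(L)=+\infty$ for every $L>0$.
 \item If \eqref{eq:growth} holds, then $\RC(L)\le C(L^{-1}+\omega(L))$ for $L\ge1$, where $C$ depends on $\phi$, $h$, and $d$. In particular, $\RC(L)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that some $L$-local rule has ratio $1+\delta$, and let $\Phi\ge v$ be its value. We prove \eqref{eq:growth}.
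By lower semicontinuity, there is $\tau>0$ such that $w_0(t)\ge\Gamma(0)/4$ whenever $t(1-t)<\tau$.
Since $w_0$ is bounded and symmetric, it suffices to consider $t(1-t)\ge\tau$ and $0<t'-t\le\tau/2$. Set
\[
 N=\Big\lfloor\frac{\tau}{2(t'-t)}\Big\rfloor\ge1,\qquad \ell=\frac LN\le\frac{4L}{\tau}(t'-t),\qquad t_N=\frac{(N+1)t}{N+t}.
\]
Lemma~\ref{lem:chain} with $a=t$, $b=1-t$, and $q=h(\ell)$ gives
\[
 (N+t)\,w_q(t_N)\le\Phi^{10}\le\Phi^{00}+\Phi^{11}\le(1+\delta)(2N+1)\,w_q(t).
\]
We have $t_N-t=t(1-t)/(N+t)\ge\tau/(2N)\ge t'-t$.
Hence, by convexity and \eqref{eq:compare},
\[
 w_0(t')\le\max\{w_q(t),w_q(t_N)\}\le3(1+\delta)\big(w_0(t)+h(\ell)\big).
\]
The doubling property bounds $h(\ell)$ by a constant times $h(t'-t)$, which proves \eqref{eq:growth}.

(ii) Here $C$ may change from line to line.
Fix an integer $n\ge2$ with $2^n\ge K$, so that $h(\lambda\ell)\le K(1+\lambda^n)h(\ell)$ for $\lambda\ge0$.
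We use the $L$-partition \eqref{eq:cos} with the flatter profile
\[
 \chi(t)=\frac{(1-|t|)^n}{(1-|t|)^n+|t|^n}\qquad(|t|\le1).
\]
The functions $\chi_k^{1/n}$ and $\chi_k^{1/2}$ are $C/L$-Lipschitz, and at most $2^d$ of them are nonzero at any point.
We verify \eqref{eq:arc} with $\eps=0$.
Let $a+b=1$, $\ell=|x-y|$, $q=h(\ell)$, $P_k=\chi_k(x)$, and $P'_k=\chi_k(y)$.

\emph{Case one: $\ell>1$.}
We have $H\le C\ell/L$ with $C\ge\pi$.
Applying \eqref{eq:arcbound} at the scale $\pi L/C$ and then Lemma~\ref{lem:modulus}, we get $\Delta\le C\omega(L)$.
By \eqref{eq:compare}, $W_q(a,b)\ge1/C$, so $\Delta\le C\omega(L)W_q(a,b)$.

\emph{Case two: $\ell\le1$.}
Consider the convex function $G(\sigma)=W_q(a(1+\sigma),b(1-\sigma))$ on $[-1,1]$.
It equals $Mw_q(t')$, where $M=1+(a-b)\sigma\in[2\min\{a,b\},2]$ and $|t'-a|=2ab|\sigma|/M\le|\sigma|$.
By \eqref{eq:growth} and \eqref{eq:compare},
\[
 G(\sigma)\le2\big(Aw_0(a)+Ah(|\sigma|)+q\big)\le C\,G(0)\big(1+|\sigma/\ell|^n\big).
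\]
For $|\sigma|\le\ell$, convexity gives $G(\sigma)-G(0)\le|\sigma/\ell|\max\{G(\ell),G(-\ell)\}$. Therefore
\begin{equation}\label{eq:Gsigma}
 G(\sigma)-G(0)\le C\,G(0)\big(|\sigma/\ell|+|\sigma/\ell|^n\big)\qquad(|\sigma|\le1).
\end{equation}
For the indices with $\lambda_k:=(P_k+P'_k)/2>0$, let $\sigma_k=(P_k-P'_k)/(P_k+P'_k)$.
Then $\sum_k\lambda_k=1$ and $\Delta=\sum_k\lambda_k(G(\sigma_k)-G(0))$.
From $|P_k-P'_k|\le n(P_k+P'_k)^{1-1/n}|P_k^{1/n}-(P'_k)^{1/n}|$ we infer
\[
 \sum_k\lambda_k|\sigma_k|^n\le n^n\sum_k\big|P_k^{1/n}-(P'_k)^{1/n}\big|^n\le(C\ell/L)^n .
\]
By Jensen's inequality, also $\sum_k\lambda_k|\sigma_k|\le C\ell/L$.
Thus \eqref{eq:Gsigma} gives $\Delta\le CL^{-1}W_q(a,b)$, and Lemma~\ref{lem:arcs} completes the proof.
\end{proof}

\begin{corollary}\label{cor:criterion}
Let $r\ge1$ and assume that $\phi(t)\asymp|t-1|^r$ near $t=1$.
Then $\RC(L)\to0$ if $\ell^r=O(h(\ell))$ as $\ell\downarrow0$, and $\RC\equiv+\infty$ otherwise.
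\end{corollary}

\begin{proof}
We have $w_0(t)=\min_{\xi\ge0}\{\varphi_t(\xi)+\varphi_{1-t}(\xi)\}$, and the minimum is attained between $t$ and $1-t$.
Hence $w_0(t)\asymp|t-1/2|^r$ near $1/2$, and on all of $[0,1]$ by convexity and boundedness.
Taking $t=1/2$ in \eqref{eq:growth} gives $\ell^r=O(h(\ell))$.
The converse follows from $|t'-1/2|^r\le2^r(|t-1/2|^r+|t-t'|^r)$.
\end{proof}

\section{UOT Induced by Power-type Penalties}\label{sec:power}

\subsection{From the Total Variation to the Quadratic Penalty}

We first show that all the exponents between the two extremes of Corollary~\ref{cor:range} occur.

\begin{corollary}\label{cor:exponents}
Let $\phi(t)=|t-1|^r$ and $h(\ell)=\ell^\kappa$ with $r,\kappa\ge1$, and set $r_*=\frac{2(\kappa+1)}{\kappa+2}$. Then, as $L\to\infty$,
\[
 \EC(L)\asymp\begin{cases}L^{-\frac{r\kappa}{\kappa+1-r}},&1\le r<r_*,\\ L^{-2},&r\ge r_*.\end{cases}
\]
\end{corollary}

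\begin{proof}
If $r=1$, then $T=1$ on $]0,2[$ and $\Lambda=1$, so $\omega(L)=L^{-1}\max_\ell\ell(2-\ell^\kappa)$ for large $L$.

Let $r>1$ and $\alpha=(r-1)/\kappa$.
We parametrize the lengths below the cutoff by $y=1-T(h(\ell))\in\left]0,1\right[$, so that $\ell=(2r)^{1/\kappa}y^\alpha$.
With $\eta=(1-y)\ell/L$, the quantity \eqref{eq:undership} is
\[
 2\big[(y+\eta)^r-y^r-ry^{r-1}\eta\big]\asymp\eta^2(y+\eta)^{r-2}.
\]
For $r\ge2$ this is $O(L^{-2})$.
For $r<2$ it is at most a constant times $\min\{y^{\alpha r}L^{-r},\,y^{2\alpha+r-2}L^{-2}\}$, and it is comparable to this minimum when $y\le1/2$.
The exponent $2\alpha+r-2$ is nonnegative exactly when $r\ge r_*$.
In that range $\omega(L)=O(L^{-2})$, and Corollary~\ref{cor:range} gives the lower bound.
If $r<r_*$, the first term increases in $y$ and the second decreases.
They meet at $y=L^{-1/(1-\alpha)}$, where both equal $L^{-r/(1-\alpha)}$. We conclude by Theorem~\ref{thm:main}.
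\end{proof}

\subsection{Powerlike Entropies}

For $p\in\R$, the powerlike entropy $\psi_p$ is determined by $\psi_p(1)=\psi_p'(1)=0$ and $\psi_p''(t)=t^{p-2}$.
In this case $\Lambda=1/|p-1|$ and, for $0<q<2\Lambda$,
\[
 T(q)=\big(1-(p-1)q/2\big)^{1/(p-1)}\quad(p\ne1),\qquad T(q)=e^{-q/2}\quad(p=1).
\]
The rates below are the same for all $p$, including $p=1$, where there is no cutoff.

\begin{theorem}\label{thm:power}
Let $\phi=\psi_p$ with $p\in\R$. For all $d\ge1$ and $L>0$, the cosine partition gives
\[
 \EC(L)\le\frac{16\pi^2}{L^2}\sup_{\ell>0}\ell^2e^{-h(\ell)/4},\qquad
 \RC(L)\le\frac{8\pi^2}{L^2}\sup_{\ell>0}\frac{\ell^2}{e^{h(\ell)/4}-1}.
\]
For $L\ge1$ we have $\EC(L)\asymp L^{-2}$.
Moreover, $\RC(L)\asymp L^{-2}$ if $\ell^2=O(h(\ell))$ as $\ell\downarrow0$, while $\RC\equiv+\infty$ otherwise.
\end{theorem}

\begin{proof}
On $]0,2\Lambda[$ we have $-(\log T)'(u)=1/(2-(p-1)u)\ge1/4$.
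Hence $T(q)\le e^{-q/4}$, $\Gamma(q)\le4T(q)$, and \eqref{eq:flat} holds with $m_0=0$ and $m_1=4T(q)$.
For $q=h(\ell)$, Lemma~\ref{lem:gap} and \eqref{eq:lip} give
\[
 \Delta\le16\pi^2(a+b)\,T(q)\,\ell^2/L^2 .
\]
The same differential inequality and \eqref{eq:formula} give
\[
 W_q(a,b)\ge\frac{a+b}2\int_0^qT(u)\,du\ge2(a+b)T(q)\big(e^{q/4}-1\big).
\]
Both upper bounds now follow from Lemma~\ref{lem:arcs}.
Since $h(\ell)\ge h(1)\ell$ for $\ell\ge1$, the first supremum is always finite, and the second is finite if $\ell^2=O(h(\ell))$ near zero.

The lower bound on $\EC$ is in Corollary~\ref{cor:range}.
It transfers to $\RC$ because $v(\mu,\nu)\le\frac12\Gamma(0)(\|\mu\|+\|\nu\|)$ by \eqref{eq:dual}.
The last assertion is Corollary~\ref{cor:criterion} with $r=2$.
\end{proof}

The quadratic cost is thus the borderline case.
For the Kullback--Leibler entropy $\psi_1$ we can find the best constant among all partitions of unity.
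Recall that $\sqrt v$ is the Gaussian Hellinger--Kantorovich distance if $h(\ell)=\ell^2$, and the Hellinger--Kantorovich distance if $h(\ell)=-2\log\cos(\min\{\ell,\pi/2\})$ \cite{LMS}.
The latter cost takes the value $+\infty$, but Lemma~\ref{lem:arcs} still applies, since its proof uses only homogeneity and subadditivity.

\begin{proposition}[Sharp localization]\label{prop:HK}
Let $\phi=\psi_1$ and let $h$ be either of these two costs. For all $\mu$ and $\nu$, the cosine partition satisfies
\[
 v(\mu,\nu)\le\sum_kv(\chi_k\mu,\chi_k\nu)\le\Big(1+\frac{\pi^2}{L^2}\Big)v(\mu,\nu).
\]
For every $d$ and $L$, no $L$-partition satisfies this inequality with a smaller constant.
\end{proposition}

\begin{proof}
A direct minimization gives $W_q(a,b)=a+b-2\sqrt{ab}\,e^{-q/2}$, and therefore $\Delta=\sqrt{ab}\,e^{-q/2}H^2$.
For both costs, $q=h(\ell)$ satisfies $\ell^2e^{-q/2}\le2(1-e^{-q/2})$, because $q\ge\ell^2$. By \eqref{eq:lip},
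\[
 \Delta\le\frac{\pi^2}{L^2}\,2\sqrt{ab}\,\big(1-e^{-q/2}\big)\le\frac{\pi^2}{L^2}W_q(a,b),
\]
and the inequality follows from Lemma~\ref{lem:arcs}.

Conversely, suppose that an $L$-partition achieves the constant $1+\delta$, and let $\Psi=(\sqrt{\chi_k})_k$.
Testing with $\mu=\delta_x$ and $\nu=\delta_y$ gives
\[
 \|\Psi(x)-\Psi(y)\|_2^2\le2\delta\big(e^{h(\ell)/2}-1\big)=(\delta+o(1))\,\ell^2\qquad\text{as }\ell=|x-y|\to0 .
\]
Hence $\Psi$ is $\sqrt\delta$-Lipschitz.
The functions $\zeta_k(t)=\sqrt{\chi_k(te_1)}$ then satisfy $\sum_k\zeta_k^2=1$ and $\sum_k(\zeta_k')^2\le\delta$ almost everywhere.
Each of them is Lipschitz and vanishes outside an interval of length $L$, so Wirtinger's inequality gives $\int(\zeta_k')^2\ge\frac{\pi^2}{L^2}\int\zeta_k^2$.
Summing over the indices whose support meets $[-B,B]$, we obtain $2(B+L)\delta\ge2B\pi^2/L^2$.
Letting $B\to\infty$ proves that $\delta\ge\pi^2/L^2$.
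\end{proof}

\end{document}
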